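# Exact Feature Selection with Dependent Features via Monotone Adaptive Minipatch Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zheng (2026) proved that LOCO-guided adaptive minipatch sampling (LAMPS) recovers the support of an additive model with independent features. They assumed that its sampling probabilities stay near a data-independent path, and they left general dependence open. We introduce a monotone variant that recovers the support for any feature distribution and regression function, provided that the signals missing from a small feature set improve its fit on average. No assumption on the sampling path is needed, and a minipatch may hold half of the observations. For additive models with restricted eigenvalues, polylogarithmically many iterations suffice, however many noise features are correlated with the response. With $M$ features, a bounded number of signals of strength about $\theta$, and least squares on $n$ observations as the learner, the required sample size falls from $n\theta^{-2}\log M$ to the optimal order $\theta^{-1}\log M$. We obtain the same rate for unmodified LAMPS with independent features. Finally, we give a Gaussian linear model with two signals on which unmodified LAMPS selects nothing, even with exact scores.

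## 1 Introduction

A regression algorithm can predict well without revealing which features matter. Model-agnostic feature selection seeks those features using only the algorithm's predictions. The task is hardest when the features are dependent. A noise feature may then be the best single predictor, and a signal may look useless until other signals are in the model.

### 1.1 LOCO-Guided Adaptive Minipatch Sampling (LAMPS)

Leave-one-covariate-out (LOCO) importance is the rise in prediction error when a feature is withheld (Lei et al., 2018). Gan et al. (2022) compute it without refitting from an ensemble of *minipatches*. Each minipatch holds $n$ of the $N$ observations and about $m$ of the $M$ features. LAMPS (Liu and Zheng, 2026) repeatedly trains $K$ minipatches and converts their LOCO scores into new feature sampling probabilities.

The main theorem of Liu and Zheng, their Theorem 2, concerns bounded additive models with independent features. Let $\theta$ be the variance of the weakest component. They prove exact recovery after $O(\log(M/m))$ iterations when

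$$
N/n\gtrsim \theta^{-2}\log(MN),\qquad K\gtrsim (M/m)\,\theta^{-2}\log(MN),\tag{1}
$$

and the bagged learner has $L^1$ error $\lesssim\theta$. Two further hypotheses restrict the algorithm's own random trajectory. It must stay near a data-independent path (their Assumption 8), and the lowest-scoring features must be rarely sampled (their Assumption 10).

### 1.2 From Independent to Dependent Features

For dependent features, Liu and Zheng analyze one signal and one proxy, using exact scores. They pose a general theory as an open problem. We show that their guarantee does not extend to LAMPS under general dependence, because the shrinkage caused by averaging predictions can make every signal score negative. We then repair the sampler. Related work is discussed in Appendix A.

**Contribution and organization.**

- Section 2 defines monotone LAMPS.
- Sections 3.1 and 3.2 contain our main result: exact recovery under general dependence, without either trajectory hypothesis. In the model of Liu and Zheng, it also weakens the sample size condition in (1).
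- Section 3.3 removes both trajectory hypotheses for unmodified LAMPS, and gives its optimal sample size for a bounded number of comparable signals.
- Section 3.4 gives the counterexample for unmodified LAMPS.

## 2 Proposed Method: Monotone LAMPS

We observe $N$ independent copies of $(X,Y)\in\mathbb R^M\times\mathbb R$, where

$$
Y=f(X^{(S)})+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb EY^2<\infty .
$$

Put $s=|S|\ge1$ and $v=\operatorname{Var}f$. Let $\mu_{I,F}$ be the base learner fitted on observations $I$ and features $F$. We take the learner to be deterministic and symmetric in the observations.

The algorithm maintains weights $w\in[m/M,1/4]^M$. Feature $j$ is *locked* when $w_j=1/4$. Two modules alternate.

- **Minipatch training and scores.** For each minipatch, draw a scale $u\sim\mathrm{Unif}[1,2]$. Given $u$, include features in $F$ independently with probabilities
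$$
q_j(u)=\begin{cases}\delta,&j\text{ locked},\\ uw_j,&\text{otherwise}.\end{cases}\tag{2}
$$
The empty set is allowed. Independently draw a uniform $n$-subset $I$ of the observations. Let $\ell$ be the mean squared error of $\mu_{I,F}$ outside $I$. From $K$ independent minipatches, compute
$$
\hat\Delta_j=\frac1K\sum_{k=1}^K\Big(\frac{\mathbb I(j\notin F_k)}{1-q_j(u_k)}-1\Big)\ell_k.\tag{3}
$$
This estimates the rise in the average loss when $j$ is withheld.
- **Weight update.** A weight rises to $\hat\Delta_j/\lambda$ if that exceeds its current value, up to the limit $1/4$.

> **Algorithm 1 (Monotone LAMPS).**
>
> **Input:** the data, a base learner, and $n,m,K,B,\delta,\lambda$.
>
> **Initialization:** $w_j^{(0)}=m/M$ for all $j$.
>
> **For** $b=1,\dots,B$: compute $\hat\Delta^{(b)}$ from $w^{(b-1)}$ by (3), and set
> $$w_j^{(b)}=\tfrac14\wedge\max\{w_j^{(b-1)},\hat\Delta_j^{(b)}/\lambda\}.$$
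>
> **Output:** $\hat S=\{j:\hat\Delta_j^{(B)}>\lambda\}$.

There are three changes from LAMPS. Averaging losses instead of predictions makes the population scores nonnegative. Keeping the weights monotone, with no shift or renormalization, preserves a signal's progress while it is masked. Randomizing the scale keeps the minipatches small.

### 2.1 Hyperparameters

The threshold $\lambda$ plays the role of $c_0/m$ in LAMPS. As in the theory for $c_0$, we set it using a lower bound on the signal strength. With dependent features we take $\delta$ near one, so that most final minipatches contain every signal. This choice affects $K$ but not the required sample size.

## 3 Theoretical Guarantees

Fix closed subspaces $\mathcal L_F\subseteq L^2(X^{(F)})$ that contain the constants, increase with $F$, and satisfy $f\in\mathcal L_S$. Let $\mu_F^*$ be the projection of $Y$ onto $\mathcal L_F$. The default $\mathcal L_F=L^2(X^{(F)})$ gives the oracle $\mathbb E[Y\mid X^{(F)}]$ used by Liu and Zheng. Smaller spaces accommodate linear or additive learners.

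Write $\|\cdot\|$ for the $L^2$ norm. Define the risk and the gain of feature $j$ by

$$
R(F)=\mathbb E(Y-\mu_F^*)^2,\qquad g_j(F)=R(F\setminus j)-R(F\cup j)=\|\mu^*_{F\cup j}-\mu^*_{F\setminus j}\|^2\in[0,v].
$$

For $(u,F)$ drawn as in (2), put $a_j=\mathbb Eg_j(F)$. The oracle score is $\Delta_j=\mathbb E[q_j(u)g_j(F)]$. Both quantities depend on $w$.

### 3.1 Exact Feature Selection under Dependence: Deterministic Guarantees

Our structural conditions involve only feature sets of size at most an integer $d$.

**Assumption 1 (Average one-step gain).** For some $\theta>0$ and every $F$ with $|F|\le d$,

$$
\sum_{j\in S\setminus F}g_j(F)\ge\theta\,|S\setminus F|.
$$

This permits nonadditive $f$, signals that are marginally independent of $Y$, and noise features that predict better than every signal. Taking $F=\emptyset$ shows that $\theta\le v$.

**Assumption 2 (Additive model with restricted eigenvalues).** We have $f=f_0+\sum_{j\in S}f_j$, where $f_0$ is constant, each $f_j\in\mathcal L_{\{j\}}$ is centered, and $\pi_j=\|f_j\|^2>0$. Write $f_U=\sum_{j\in U}f_j$ and $\pi(U)=\sum_{j\in U}\pi_j$. For some $\kappa,\Lambda>0$, all $U\subseteq S$, and all $F$ disjoint from $U$ with $|F|\le d$,

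$$
\operatorname{dist}^2(f_U,\mathcal L_F)\ge\kappa\,\pi(U),\qquad \|f_U\|^2\le\Lambda\,\pi(U).
$$

**Proposition 1.**

1. Assumption 2 implies Assumption 1 with $\theta=\kappa^2\pi_{\min}$.
2. Let $f$ be additive as above, and let each $X^{(j)}$ be a function of $Z_j$, where $Z\sim N(0,\Sigma)$ has unit variances. Assumption 2 holds if $\lambda_{\max}(\Sigma_{SS})\le\Lambda$ and every principal submatrix of order at most $d+s$ has smallest eigenvalue at least $\kappa$.

No incoherence condition is needed, and the upper eigenvalue bound concerns the signals alone. Proposition 1 covers factor designs, as well as the Toeplitz and permuted Toeplitz designs simulated by Liu and Zheng.

Put $L=\lceil\log_2(M/m)\rceil$ and $h=v/\lambda$. We treat three regimes, each with an iteration bound $B_0$ and a size bound $D$.

| Regime | Hypothesis | $B_0$ | $D$ |
|---|---|---|---|
| General | Assumption 1 | $sL$ | $\min\{4B_0h,128h^2\}$ |
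| Additive | Assumption 2, $0<\theta\le\kappa^2\pi_{\min}$ | $\big\lceil\frac{32\Lambda}{\kappa}L\log_2\frac{2\pi(S)}{\pi_{\min}}\big\rceil$ | $\min\{4B_0h,128h^2\}$ |
| Independent | additive $f$ as above, independent features, $0<\theta\le\pi_{\min}$ | $L$ | $s$ |

**Assumption 3 (Hyperparameters).** We have $1\le m\le M/8$, $\lambda=\theta/320$ and $1/2\le\delta<1$. In the first two regimes, also $s(1-\delta)v\le\lambda/8$ and $d\ge32(m+D)$.

**Theorem 1 (Exact support recovery after $B$ iterations).** Consider any of the three regimes under Assumption 3. Suppose that in iterations $1,\dots,B$, at the current weights,

$$
|\hat\Delta_j-\Delta_j|\le\tfrac12\Delta_j+\tfrac14\lambda w_j\qquad\text{for all }j.\tag{4}
$$

1. **(Small minipatches.)** We have $\|w^{(B)}-w^{(0)}\|_1\le D$, so $\mathbb E|F|\le4(m+D)$. In the independent regime, no noise weight moves.
2. **(Exact recovery.)** If $B>B_0$, then $\hat S=S$.

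For example, take the additive regime with constant $\kappa,\Lambda$ and signal strengths of order $\theta$. Then $B_0=O(\log(M/m)\log(2s))$, and the mean minipatch size is $O(m+sB_0)$. This holds even if all $M-s$ noise features are strongly correlated with $Y$.

### 3.2 Exact Feature Selection under Dependence: Probabilistic Guarantees

We now verify (4) when every iteration reuses the same data.

**Assumption 4 (Boundedness).** We have $n\le N/2$ and $|Y|\le1$. For all $I$ and $F$, $\mu_{I,F}\in\mathcal L_F$ and $|\mu_{I,F}|,|\mu_F^*|\le1$.

**Assumption 5 (Learner accuracy).** For some $\eta>0$ and $\nu\in[1,n]$, every fixed $F$ with $|F|\le d$ satisfies

$$
\mathbb E\exp\big(\nu\|\mu_{I,F}-\mu_F^*\|^2\big)\le e^{\nu\eta}.
$$

Since $e^x\le1+14x$ on $[0,4]$, a mean squared error of at most $\eta/14$ gives Assumption 5 with $\nu=1$. Learners with tail bounds allow larger $\nu$. Define

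$$
N_{\rm eff}=\nu\Big\lfloor\frac N{2n}\Big\rfloor,\qquad 
\Gamma=\begin{cases}s+\log M&\text{in the independent regime},\\ D\log M&\text{otherwise}.\end{cases}
$$

**Theorem 2 (Main result).** There are absolute constants $c,C>0$ with the following property. Consider any of the three regimes under Assumptions 3–5. Let $\alpha\in(0,1)$ and $B>B_0$, and suppose that

$$
\eta\le c\theta,\qquad d\ge C\Big(m+D+\log\frac1\theta\Big),\qquad N_{\rm eff}\ge C\,\frac{\Gamma+\log(1/\alpha)}{\theta},
$$

$$
K\ge C\Big(\frac Mm+\frac1{1-\delta}\Big)\frac{\log(MB/\alpha)}{\theta^2}.
$$

Then Algorithm 1 returns $\hat S=S$ with probability at least $1-\alpha$.

**Remark 1 (Comparison).** In the independent regime, $s\le1/\theta$. For $\alpha=(MN)^{-c}$, our sample size condition therefore follows from (1), even when $\nu=1$. For fixed $\delta$, the orders of $K$ and $B$ match those of Liu and Zheng.

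We allow a root mean squared learner error of order $\sqrt\theta$, whereas they require an $L^1$ error of order $\theta$. Their condition concerns bagged fits averaged over $F$, and ours concerns single fits, so neither formally implies the other.

**Remark 2 (Optimal sample size).** Consider least squares over a convex class of functions bounded by one, contained in a $k$-dimensional space, with $|Y|\le1$. Its excess risk exceeds $C(k+t)/n$ with probability at most $Ce^{-t}$ (Koltchinskii, 2011, Section 5.1).

Apply this to bounded affine functions of $X^{(F)}$, with $\mathcal L_F$ affine and $\mu_F^*$ in the class. Integrating the tail gives Assumption 5 with $\nu\asymp n$ and $\eta\asymp d/n$. Take $n=\lfloor N/2\rfloor$, $m\lesssim\log M$, $\theta\ge1/M$, $\alpha=1/M$ and $d\asymp D+\log M$. Theorem 2 then needs only $N\gtrsim\Gamma/\theta$. This becomes

$$
N\gtrsim\theta^{-1}\log M
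$$

in the general regime when $v/\theta$ is bounded, and in the independent regime when $s\lesssim\log M$.

No method improves this order, even for $s=1$. Let $X$ be uniform on $\{\pm1\}^M$, and let $Y\in\{\pm1\}$ have conditional mean $\sqrt\theta X^{(j)}$ for an unknown $j$. Each of these $M$ laws has Kullback–Leibler divergence at most $\theta$ from the uniform law. By Fano's inequality, the worst-case error probability is at least $1-(N\theta+\log2)/\log M$.

### 3.3 A Sharper Guarantee for Unmodified LAMPS

LAMPS starts from $q_j=m/M$. It draws $F$ from the product law with probabilities $q$, conditioned to be nonempty. Let $\mu_{-i}$ average the predictions at $X_i$ of the minipatches omitting observation $i$. Let $\mu_{-i}^{-j}$ average those that also omit feature $j$. The scores and the update are

$$
\hat\Delta_j^{\rm ens}=\frac1N\sum_i\big[(Y_i-\mu_{-i}^{-j})^2-(Y_i-\mu_{-i})^2\big],\qquad 
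q_j^+=\delta\wedge\frac{\hat\Delta_j^{\rm ens}-\min_l\hat\Delta_l^{\rm ens}+c_0/M}{z},\tag{5}
$$

where $z$ makes $\sum_jq_j^+=m$. This is Algorithm 2 of Liu and Zheng in closed form. After $B$ iterations, the output is $\{j:q_j>\delta/2\}$. The oracle score is

$$
\Delta_j^{\rm ens}(q)=\big\|Y-\mathbb E_F[\mu_F^*\mid j\notin F]\big\|^2-\big\|Y-\mathbb E_F\mu_F^*\big\|^2 .
$$

**Assumption 6 (Population margin).** Let $0<\theta\le v$. For every $q\in(0,\delta]^M$ with sum $m$ and $\max_{k\notin S}q_k\le2m/M$,

$$
\Delta_j^{\rm ens}(q)\ge\theta q_j\quad(j\in S),\qquad |\Delta_k^{\rm ens}(q)|\le\theta q_k/128\quad(k\notin S).
$$

**Theorem 3.** Suppose that Assumptions 4–6 hold, $2s\le m\le\delta M/4$, $c_0=m\theta/16$ and $B\ge L$. For suitable $c,C>0$ depending only on $\delta\in(0,1)$, suppose that

$$
\eta\le \frac{c\theta^2}v,\quad d\ge C\Big(m+\log\frac1\theta\Big),\quad N_{\rm eff}\ge \frac{Cv}{\theta^2}\Big(m+\log\frac M\alpha\Big),\quad K\ge \frac{CM}{m\theta^2}\log\frac{MNB}\alpha .
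$$

Then unmodified LAMPS returns $S$ with probability at least $1-\alpha$. For additive models with independent features, Assumption 6 holds with $\theta=\pi_{\min}/2$ whenever $m\ge C\log(v/\theta)$.

When $v/\theta$ is bounded, the learner of Remark 2 again gives the optimal order $N\asymp\theta^{-1}\log M$.

### 3.4 Failure of Unmodified LAMPS for Correlated Features

Let $Z,V_1,V_2,\xi_3,\dots,\xi_M$ be independent standard normal variables. Define

$$
X^{(1)}=10Z-3V_1+V_2,\qquad X^{(2)}=-9Z+4V_1-V_2,\qquad X^{(l)}=\frac Z{\sqrt m}+\xi_l\quad(l\ge3),\tag{6}
$$

and let $f=X^{(1)}+X^{(2)}=Z+V_1$. We use the default spaces $\mathcal L_F$.

**Theorem 4.** For $m\ge1$, model (6) satisfies Assumption 2 for every $d$, with $\kappa=1/2970$ and $\Lambda=2$. There is an absolute constant $m_0$ such that the following holds whenever $m\ge m_0$ and $M\ge m_0m$. For all $\delta\in(4m/M,1)$, $c_0>0$ and $B$, LAMPS with size parameter $m$ and exact scores $\Delta^{\rm ens}$ returns the empty set.

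By Theorem 1, monotone LAMPS with exact scores recovers $\{1,2\}$ in this model after $O(\log(M/m))$ iterations.

### 3.5 Proof Sketch

**Dynamics of the weight updates.** Until all signals are locked, each iteration doubles or locks at least one signal weight. In the additive regime, this happens to signals carrying a fixed share of the remaining strength. Noise weights can grow too. However, the scores of all unlocked features add up to an integral of a derivative in the scale $u$, and so total at most $2v$. Once the signals are locked, the noise scores are small and the weights stop moving.

**Reusing the data.** Limited weight growth keeps the sampling law within a Kullback–Leibler ball around a fixed law. We bound the score error uniformly over that ball, which makes a reference path unnecessary. The variance of each relevant loss difference is at most a constant times its mean. This gives the rate $\theta^{-1}$.

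## 4 Discussion

Adaptive minipatch sampling selects features exactly under general dependence once the sampler is modified. Theorem 4 shows that some change is needed, though not that all three of ours are.

Several questions remain. We prove optimality of the sample size only in the ranges of Remark 2. Assumption 1 excludes pure interactions of independent features, such as the pair treated in Theorem 3 of Liu and Zheng. A data-driven choice of $\lambda$ and an empirical study of Algorithm 1 are also left open.

## Appendix A. Additional Related Work

**Adaptive minipatches.** The framework, the geometric growth argument, and the division into deterministic and probabilistic guarantees come from Liu and Zheng (2026). Cheng and Zheng (2026) handle data reuse by a leave-two-out analysis, aiming at confidence intervals rather than support recovery. Our counterexample exploits the ridge-like effect of feature subsampling identified by LeJeune et al. (2020).

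**Selection under dependence.** Assumption 1 is related to the submodularity ratio of Das and Kempe (2011) and the stepwise gain condition of Azadkia and Chatterjee (2021). Forward-backward selection succeeds in linear models under restricted eigenvalues (Zhang, 2011). Used with a black box, it takes at least $s$ sequential steps, each with about $M$ fits. Qian and Singer (2019) approximate the subset selection objective in logarithmically many rounds, under two-sided conditions on all features. Wahl (2014) obtains exact recovery for dependent additive models by searching over all small subsets, with better dependence on $s$ than ours. Proposition 1(2) is a variant of the eigenvalue bounds of Guo and Zhang (2019).

**Techniques.** Identity (8) below adapts Owen's (1972) integral formula for the Shapley value. Lin et al. (2022) use random inclusion probabilities to estimate average marginal contributions. Multiplicative increases on a multilinear extension appear in parallel submodular optimization (Chekuri and Quanrud, 2018). Lemma 3 combines Hoeffding's (1963) blocking with the PAC-Bayesian change of measure (Catoni, 2007), in the spirit of Ralaivola et al. (2010).

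## Appendix B. Notation and Basic Identities

Put $p=m/M$, and let $A$ be the locked set. Since $w_j\le q_j(u)\le4w_j$,

$$
w_ja_j\le\Delta_j\le4w_ja_j .
$$

For $j\notin A$, we also have $q_j(u)\le1/2$ and $\Delta_j\le2w_ja_j$. The function $R$ is nonincreasing, and its range lies in an interval of length $v$.

The residual $r_F=f-\mu_F^*$ is orthogonal to $\mathcal L_F$ and satisfies $\|r_F\|^2\le v$. Under Assumption 2, for $|F|\le d$,

$$
\kappa\,\pi(S\setminus F)\le\|r_F\|^2=\sum_{j\in S\setminus F}\langle r_F,f_j\rangle,\qquad |\langle r_F,f_j\rangle|\le\sqrt{g_j(F)\pi_j}.\tag{7}
$$

Indeed, $\|r_F\|=\operatorname{dist}(f_{S\setminus F},\mathcal L_F)$. The inner product $\langle r_F,f_j\rangle$ vanishes for $j\in F$. Otherwise it equals $\langle\mu^*_{F\cup j}-\mu_F^*,f_j\rangle$.

We write $P_N$ for the average over the sample, and $\|\cdot\|_N$ for the corresponding norm.

## Appendix C. Proofs of Theorem 1 and Its Auxiliary Results

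**Proof of Theorem 1.** We use two lemmas.

**Lemma 1 (Weight growth).** If (4) holds in the first $b$ iterations, then $\|w^{(b)}-w^{(0)}\|_1\le\min\{4bh,128h^2\}$.

**Lemma 2 (Visible signals).** Suppose that $\|w-w^{(0)}\|_1\le D$. Put

$$
\mathcal E=\{S\cap A\subseteq F,\ |F|\le d\},\qquad U=S\setminus A,\qquad G=\{j\in U:a_j\ge5\lambda\}.
$$

In the first two regimes, $\mathbb P(\mathcal E)\ge3/4$, and $G\neq\emptyset$ whenever $U\ne\emptyset$. In the additive regime, $\pi(G)\ge\kappa\pi(U)/(16\Lambda)$.

In the independent regime, $\mu_F^*=f_0+f_{F\cap S}$. Thus $g_j\equiv\pi_j$ for signals and $g_k\equiv0$ for noise features. Hence $G=U$, and by (4) no noise weight moves. Together with Lemma 1, this proves part 1 in all regimes when $B\le B_0$. Assume now that $B>B_0$.

*All signals become locked.* For $j\in G$, (4) gives

$$
\hat\Delta_j\ge w_j(a_j/2-\lambda/4)\ge2\lambda w_j .
$$

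So $w_j$ at least doubles or becomes locked. Each signal therefore belongs to $G$ in at most $L$ iterations.

Among the first $B_0+1$ iterations, count those that start with $U\ne\emptyset$. The weight bound in Lemma 2 holds at the start of each. The count is at most $sL$ in the general regime and at most $L$ in the independent regime.

In the additive regime, divide these iterations into phases. A phase starts with $\pi(U)=W$ and lasts while $\pi(U)>W/2$. Each of its iterations has $\pi(G)\ge\kappa W/(32\Lambda)$, and these values sum to at most $LW$. A phase therefore has at most $32\Lambda L/\kappa$ iterations. There are at most $\log_2(2\pi(S)/\pi_{\min})$ phases.

In every regime the count is at most $B_0$. Hence all signals are locked in $w^{(B_0)}$.

*No false positives.* Suppose that all signals are locked, and let $k\notin S$. We have $g_k(F)=0$ whenever $S\subseteq F$. In the first two regimes, this gives $a_k\le s(1-\delta)v\le\lambda/8$. In the third, $a_k=0$. By (4),

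$$
\hat\Delta_k\le6w_ka_k+\lambda w_k/4\le\lambda w_k .
$$

Thus $k$ is not selected and its weight does not move. The weights are frozen from $w^{(B_0)}$ onward, which completes part 1.

*No false negatives.* Let $j\in S$. In the first two regimes, Assumption 1 applied to $F\setminus j$ gives $g_j(F)\ge\theta$ on $\mathcal E$. Hence $a_j\ge3\theta/4$, which also holds in the third regime. Therefore $\Delta_j=\delta a_j\ge120\lambda$, and (4) gives $\hat\Delta_j>\lambda$. ∎

**Proof of Lemma 1.** Consider one update $w\mapsto w^+=w+x$. If $x_j>0$, then $j\notin A$ and $\hat\Delta_j>\lambda w_j$. By (4), $\hat\Delta_j\le\frac32\Delta_j+\frac14\hat\Delta_j$, so $\hat\Delta_j\le2\Delta_j$. It follows that

$$
x_j\le2\Delta_j/\lambda\qquad\text{and}\qquad a_j\ge\lambda/4 .
$$

The function $\bar R(u)=\mathbb E[R(F)\mid u]$ is multilinear in the probabilities $q_j(u)$, with partial derivatives $-\mathbb E[g_j(F)\mid u]$. Only unlocked probabilities vary with $u$. Consequently,

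$$
\sum_{j\notin A}\Delta_j=\int_1^2-u\bar R'(u)\,du\le2\big(\bar R(1)-\bar R(2)\big)\le2v.\tag{8}
$$

Thus $\|x\|_1\le4h$, which proves the first bound.

For the second bound, let $\Phi(w)=\mathbb ER(F)$ and $y=x/\max\{1,2\|x\|_1\}$. Then $\|y\|_1\le1/2$. Let $T$ be independent of $(u,F)$ and contain each $j$ independently with probability $y_j$.

Since $\delta\ge1/2$, the new probabilities satisfy $q_j^+(u)\ge q_j(u)+y_j$. Monotonicity of $R$ gives $\Phi(w^+)\le\mathbb ER(F\cup T)$. Keeping only singleton values of $T$,

$$
\Phi(w)-\Phi(w^+)\ge\sum_j\mathbb P(T=\{j\})\,\mathbb E[(1-q_j(u))g_j(F)]\ge\sum_j\frac{y_j}2\cdot\frac{a_j}2\ge\frac\lambda{16}\|y\|_1 .
$$

Since $\Phi$ can fall by at most $v$, the values $\|y\|_1$ sum to at most $16h$ over all iterations. Also $\|x\|_1\le8h\|y\|_1$, because $\|x\|_1\le4h$ and $h\ge1$. The total growth is at most $128h^2$. ∎

**Proof of Lemma 2.** We have $s(1-\delta)\le1/8$ and $\mathbb E|F|\le4(m+D)\le d/8$. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge3/4$. Hence $\mathbb P(\mathcal E,\ j\notin F)\ge1/4$ for each $j\in U$.

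On $\mathcal E$ we have $S\setminus F=U\setminus F$. By Assumption 1,

$$
\sum_{j\in U}a_j\ge\theta\,\mathbb E\big[\mathbb I_{\mathcal E}|U\setminus F|\big]\ge\theta|U|/4 .
$$

So $G\neq\emptyset$ if $U\ne\emptyset$.

In the additive regime, put $\varrho^2=\mathbb E[\mathbb I_{\mathcal E}\|r_F\|^2]$. By (7), $\varrho^2\ge\kappa\pi(U)/4$. By (7) and Cauchy–Schwarz,

$$
\varrho^2=\mathbb E[\mathbb I_{\mathcal E}\langle r_F,f_U\rangle]\le\sum_{j\in U\setminus G}\sqrt{a_j\pi_j}+\varrho\sqrt{\Lambda\pi(G)} .
$$

For $j\in U\setminus G$, we have $a_j<5\lambda\le\kappa^2\pi_j/64$. The sum is therefore at most $\kappa\pi(U)/8\le\varrho^2/2$. Rearranging gives $\pi(G)\ge\varrho^2/(4\Lambda)\ge\kappa\pi(U)/(16\Lambda)$. ∎

**Proof of Proposition 1.** For part 1, put $U=S\setminus F$. By (7) and Cauchy–Schwarz,

$$
\kappa\pi(U)\le\Big(\pi(U)\sum_{j\in U}g_j(F)\Big)^{1/2}.
$$

Thus $\sum_{j\in U}g_j(F)\ge\kappa^2\pi_{\min}|U|$.

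For part 2, expand $f_j=\sum_{k\ge1}c_{jk}H_k(Z_j)$ in orthonormal Hermite polynomials, and put $c_k=(c_{jk})_{j\in U}$. With $\circ$ denoting the entrywise product,

$$
\|f_U\|^2=\sum_{k\ge1}c_k^\top\Sigma_{UU}^{\circ k}c_k\le\Lambda\pi(U).
$$

The inequality holds because $(\Lambda I-\Sigma_{UU})\circ\Sigma_{UU}^{\circ(k-1)}$ is positive semidefinite, by the Schur product theorem.

On the coordinates $F\cup U$, write $Z=W+\sqrt\kappa\,\xi$, where $W\sim N(0,\Sigma-\kappa I)$ and $\xi\sim N(0,I)$ are independent. Every element of $\mathcal L_F$ is a function of $(W,\xi_F)$. Given these variables, the $f_j$ with $j\in U$ are independent. Hence

$$
\operatorname{dist}^2(f_U,\mathcal L_F)\ge\sum_{j\in U}\mathbb E\operatorname{Var}(f_j\mid W_j)=\sum_{j\in U}\sum_{k\ge1}c_{jk}^2\big(1-(1-\kappa)^k\big)\ge\kappa\pi(U).\qquad∎
$$

## Appendix D. Proofs of Theorem 2 and Its Auxiliary Lemma

Let $\phi$ be a function of a training set $I$ and a test observation. Write $\mathbb U\phi$ for its average over all pairs $(I,i)$ with $|I|=n$ and $i\notin I$. With $e_F=\mu_{I,F}-\mu_F^*$, define three such functions:

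$$
\phi_F^{(1)}=(Y-\mu_{I,F})^2-(Y-\mu_F^*)^2,\qquad \phi_F^{(2)}=e_F^2,\qquad\phi_F^{(3)}=\varepsilon e_F .
$$

**Lemma 3 (Uniform concentration).** Let $\Pi$ be a fixed law on a finite set of indices $\tau$, and put $\mathcal K(Q)=\mathrm{KL}(Q\|\Pi)+\log(2/\alpha)$. Each statement below holds with probability at least $1-\alpha$, simultaneously for all laws $Q$.

1. For fixed functions $\psi_\tau$ of one observation with $|\psi_\tau|\le4$, and fixed $t\in(0,1/8]$,
$$
\mathbb E_Q|P_N\psi_\tau-\mathbb E\psi_\tau|\le t\,\mathbb E_Q\mathbb E\psi_\tau^2+\frac{\mathcal K(Q)}{Nt}.
$$
2. Under Assumptions 4 and 5, for fixed sets $F(\tau)$ and any one of the three functions $\phi$,
$$
\mathbb E_Q|\mathbb U\phi_{F(\tau)}|\le2\eta+\frac{16\,\mathcal K(Q)}{N_{\rm eff}}+4\,Q(|F(\tau)|>d).
$$

**Proof of Theorem 2.** Call $w$ *admissible* if it satisfies the conclusions of Theorem 1(1). Let $Q_w$ be the law of $F$ under $w$.

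*Step 1: Divergence from a fixed law.* In the first two regimes, take $\Pi_0=Q_{w^{(0)}}$. For $q\ge q_0$ with $q_0\in[1/M,1/4]$, convexity of the Bernoulli divergence gives

$$
\mathrm{kl}(q\|q_0)\le\frac{q-q_0}{1-q_0}\log\frac1{q_0}\le2(q-q_0)\log M .
$$

Since $p\le1/8$, we have $0\le q_j(u)-up\le8(w_j-p)$. Summing over $j$ and using convexity to average over $u$ gives $\mathrm{KL}(Q_w\|\Pi_0)\le16D\log M$ for admissible $w$.

In the independent regime, alter $\Pi_0$ to include each signal independently with probability $1/2$. Then $\mathrm{KL}(Q_w\|\Pi_0)\le s\log2$.

*Step 2: Infinitely many minipatches.* Put

$$
\hat R(F)=\mathbb U(Y-\mu_{I,F})^2,\qquad \hat g_j(F)=\hat R(F\setminus j)-\hat R(F\cup j).
$$

Then

$$
\hat g_j(F)=P_N\psi_{j,F}+\mathbb U\phi^{(1)}_{F\setminus j}-\mathbb U\phi^{(1)}_{F\cup j},\qquad \psi_{j,F}=(Y-\mu^*_{F\setminus j})^2-(Y-\mu^*_{F\cup j})^2 .
$$

Here $|\psi_{j,F}|\le4$, $\mathbb E\psi_{j,F}=g_j(F)$ and $\mathbb E\psi_{j,F}^2\le16g_j(F)$.

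Apply Lemma 3 to the three terms, each with failure probability $\alpha/6$. Use $\tau=(j,F)$, $\Pi=\mathrm{Unif}[M]\otimes\Pi_0$ and $t=1/128$. Note that $N\ge N_{\rm eff}$. With probability at least $1-\alpha/2$, every $j$ and every admissible $w$ satisfy

$$
\mathbb E_{Q_w}|\hat g_j-g_j|\le\frac{a_j}8+4\eta+C'\frac{\Gamma+\log(1/\alpha)}{N_{\rm eff}}+8Q_w(|F|\ge d)\le\frac{a_j}8+\frac\lambda{32}.
$$

The last step uses the hypotheses and the bound $Q_w(|F|\ge d)\le2^{-d}\mathbb E2^{|F|}\le2^{-d}e^{4(m+D)}$.

Given the data and earlier iterations, the mean of (3) is $\bar\Delta_j=\mathbb E_{u,F}[q_j(u)\hat g_j(F)]$. Since $q_j(u)\le4w_j$,

$$
|\bar\Delta_j-\Delta_j|\le\Delta_j/2+\lambda w_j/8.\tag{9}
$$

*Step 3: Finitely many minipatches.* Under the same conditioning, the summands in (3) are independent, and $0\le\ell_k\le4$. For unlocked $j$, they are bounded by $4$ and have second moment at most $64w_j$. For locked $j$, the corresponding bounds are $4/(1-\delta)$ and $16/(1-\delta)$. Bernstein's inequality gives

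$$
\mathbb P\big(|\hat\Delta_j-\bar\Delta_j|>\lambda w_j/8\big)\le2\exp\big(-c'K\lambda^2\min\{p,1-\delta\}\big).
$$

With probability at least $1-\alpha/2$, none of these $MB$ events occurs.

*Step 4: Induction.* Work on the events of Steps 2 and 3. If (4) holds before iteration $b$, then $w^{(b-1)}$ is admissible by Theorem 1(1). Inequality (9) and Step 3 then give (4) in iteration $b$. So (4) holds throughout, and Theorem 1(2) finishes the proof. ∎

**Proof of Lemma 3.** Suppose that random variables $W_\tau$ satisfy $\mathbb Ee^{W_\tau}\le2$. By Markov's inequality, $\mathbb E_\Pi e^{W_\tau}\le2/\alpha$ with probability at least $1-\alpha$. On that event, the Donsker–Varadhan inequality gives, for all $Q$,

$$
\mathbb E_QW_\tau\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^{W_\tau}\le\mathcal K(Q).
$$

It remains to choose $W_\tau$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

For part 1, this inequality gives $\mathbb Ee^{\pm t(\psi_\tau-\mathbb E\psi_\tau)}\le e^{t^2\mathbb E\psi_\tau^2}$. We may therefore take

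$$
W_\tau=Nt\big(|P_N\psi_\tau-\mathbb E\psi_\tau|-t\,\mathbb E\psi_\tau^2\big).
$$

For part 2, fix $F$ with $|F|\le d$. Each of the three functions satisfies $|\phi_F|\le4$ and $|\phi_F|\le4|e_F|$. Given the training set, its mean is $\|e_F\|^2$ or zero. For $\phi^{(1)}$, this uses $\mu_{I,F}\in\mathcal L_F$.

Let $V$ be the average of $\phi_F$ over $n$ fresh test observations, and put $t=\nu/16$. Conditioning first on the training set,

$$
\mathbb Ee^{\pm tV}\le\mathbb E\exp\big\{(t+16t^2/n)\|e_F\|^2\big\}\le\mathbb Ee^{2t\|e_F\|^2}\le e^{2t\eta}.
$$

The last step uses Assumption 5 and Jensen's inequality.

Each ordering of the sample yields $k=\lfloor N/(2n)\rfloor$ disjoint blocks of $n$ training and $n$ test observations. These give $k$ independent copies of $V$. Averaging their mean over all orderings gives $\mathbb U\phi_F$. By convexity, $\mathbb Ee^{\pm kt\mathbb U\phi_F}\le e^{2kt\eta}$.

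Take $W_\tau=kt(|\mathbb U\phi_{F(\tau)}|-2\eta)$ if $|F(\tau)|\le d$, and $W_\tau=0$ otherwise. The claim follows from $kt=N_{\rm eff}/16$ and $|\mathbb U\phi|\le4$. ∎

## Appendix E. Proofs for Unmodified LAMPS

Fix $q$ and $j$, with $m\ge2$. Let $Q$ be the LAMPS law of $F$. Let $Q_1$ and $Q_0$ be its conditional laws given $j\in F$ and $j\notin F$. Write $r,r_1,r_0$ for the means of $r_F$ under these three laws, and put $p_j=Q(j\in F)$. Since $r_0-r=p_j(r_0-r_1)$,

$$
\Delta_j^{\rm ens}=p_jJ_j,\qquad J_j=\mathbb E\big[(r_0-r_1)(2\varepsilon+r+r_0)\big].\tag{10}
$$

Each of the three laws is a product law conditioned on an event of probability at least $1-e^{1-m}\ge1/2$. Hence each is at most twice that product law, and $q_j\le p_j\le2q_j$.

Removing the conditioning moves each mean residual by at most $2e^{1-m}\sqrt v$ in norm. It therefore changes $J_j$ by $O(e^{-m}v)$.

### E.1 Proof of Theorem 3

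*The margin under independence.* Without the conditioning, $r=\sum_{l\in S}(1-q_l)f_l$. Then $J_j=(2-q_j)\pi_j$ for signals and $J_k=0$ for noise features. The correction $O(e^{-m}v)$ is at most $\theta/256$ when $m\ge C\log(v/\theta)$. This proves the last assertion.

*Dynamics.* Let $\mathcal Q$ consist of the vectors $q\in[p/4,\delta]^M$ with sum $m$ and $q_k\le2p$ for $k\notin S$. It contains the initial vector. Suppose that $q\in\mathcal Q$ and

$$
|\hat\Delta_j^{\rm ens}-\Delta_j^{\rm ens}|\le\theta q_j/128\qquad\text{for all }j.\tag{11}
$$

Put $\gamma=\theta/16$, so that $c_0/M=\gamma p$. Noise scores lie in $[-\gamma p/2,\gamma p/2]$, and signal scores are at least $\theta q_j/2$. So every numerator in (5) is at least $\gamma p$. The noise numerators are at most $2\gamma p$, and the signal numerators are at least $\theta q_j/2$.

If $z<\gamma$, every $q_j^+$ would exceed $p$, which is impossible. Also $m\le s+2\gamma m/z$, so $z\le4\gamma$. Therefore $q^+\in\mathcal Q$, and $q_j^+\ge\delta\wedge2q_j$ for every signal.

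After $L$ such iterations, every signal has probability $\delta$. Every noise probability remains at most $2p\le\delta/2$. It thus suffices to prove (11) in each iteration that starts in $\mathcal Q$.

*Infinitely many minipatches.* Let $\Pi_0$ be the product law with probability $1/2$ on signals and $p$ elsewhere. For $q'\le2p$,

$$
\mathrm{kl}(q'\|p)\le\frac{(q'-p)^2}{p(1-p)}\le2p .
$$

For $q\in\mathcal Q$, the product laws underlying $Q,Q_1,Q_0$ therefore have divergence at most $3m+\log M$ from $\Pi_0$. Each assigns probability at most $2^{-d}e^{m+1}$ to $\{|F|>d\}$.

For $Q'\in\{Q,Q_1,Q_0\}$, let $e_{Q'}(i)$ be the mean of $e_F(X_i)$ over $F\sim Q'$ and uniform $I\not\ni i$. Fix a small absolute constant $c_1$. The following bounds hold with probability at least $1-\alpha/2$, uniformly over $q\in\mathcal Q$ and $j$.

- By Jensen's inequality and Lemma 3(2) for $\phi^{(2)}$ and $\phi^{(3)}$, both $\|e_{Q'}\|_N^2$ and $|P_N(\varepsilon e_{Q'})|$ are at most $c_1\theta^2/v$.
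- The functions $\varepsilon r_F$ and $r_Fr_{F'}$ are bounded by $4$ and have second moments at most $4v$. Apply Lemma 3(1) with $t=c_1\theta/v$ and priors $\Pi_0$ and $\Pi_0\otimes\Pi_0$. The empirical inner products among $r,r_1,r_0$, and of these with $\varepsilon$, are then within $O(c_1\theta)$ of their population values. In particular, the three squared empirical norms are at most $2v$.

Define $\hat J_j$ from (10) by replacing $\mathbb E$ with $P_N$ and subtracting the corresponding $e_{Q'}$ from each mean residual. Expand the product, and apply Cauchy–Schwarz to the terms pairing an $e_{Q'}$ with a residual or another such error. This gives

$$
|\hat J_j-J_j|=O(\sqrt{c_1}\,\theta)\le\theta/512 .
$$

*Finitely many minipatches.* Among the minipatches omitting $i$, let $\hat p_{ij}$ be the fraction that contain $j$. Let $\mu_{-i}^{+j}$ be the mean prediction at $X_i$ of those that do. Then

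$$
\hat\Delta_j^{\rm ens}=\frac1N\sum_i\hat p_{ij}\,(\mu_{-i}^{+j}-\mu_{-i}^{-j})(2Y_i-\mu_{-i}-\mu_{-i}^{-j}).
$$

Condition on the data and earlier iterations. A minipatch contributes to $\mu_{-i}$, $\mu_{-i}^{+j}$ and $\mu_{-i}^{-j}$ with probabilities at least $1/2$, $p/8$ and $(1-\delta)/4$, respectively.

Chernoff's inequality puts each of the three counts within a factor $1\pm c_1\theta$ of its mean. Given the contributing indices, Hoeffding's inequality puts each average within $c_1\theta$ of its mean. By the condition on $K$, the total failure probability over $i,j,b$ is at most $\alpha/2$. Outside that event,

$$
|\hat\Delta_j^{\rm ens}-p_j\hat J_j|=O(c_1\theta p_j)\le\theta q_j/256 .
$$

Since $p_j\le2q_j$, the two error bounds give (11). ∎

### E.2 Proof of Theorem 4

Removing the terms in $Z$ leaves a block diagonal covariance with blocks $\begin{pmatrix}10&-13\\-13&17\end{pmatrix}$ and $I$. The first block has determinant $1$ and trace $27$. Thus $\operatorname{Cov}(X)\succeq I/27$. All feature variances are at most $110$, so Proposition 1 gives the stated $\kappa$ and $\Lambda$.

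Consider probability vectors with sum $m$ that satisfy

$$
0<q_1,q_2\le q_3=\dots=q_M.\tag{12}
$$

Their entries are at most $m/(M-2)\le2p<\delta/2$. We show that, for large $m_0$, both signal scores are negative and the common noise score is positive. The update (5) preserves the order of scores, so (12) then holds in every iteration and nothing is selected.

All limits below are taken as $m\to\infty$ and $p\to0$, uniformly over (12). Conditioning on $F\ne\emptyset$ changes $J_j$ by $O(e^{-m})=o(1/m)$, so we may use the product law. For that law,

$$
J_j=2\langle r,\nabla_j\rangle+q_j\|\nabla_j\|^2,\qquad \nabla_j=\mathbb E_F[\mu^*_{F\cup j}-\mu^*_{F\setminus j}],\qquad\|\nabla_j\|^2\le2 .
$$

*Step 1: The ensemble residual.* Put $T=F\cap\{1,2\}$, $G=F\setminus T$ and $x=|G|/m$. Let $P_T$ project onto the span of $X^{(T)}$, and define

$$
Z_T=Z-P_TZ,\qquad v_T=\|Z_T\|^2\le1,\qquad c_T=\langle f,Z_T\rangle\in[-\sqrt2,\sqrt2].
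$$

After removing their projections on $X^{(T)}$, the noise features equal $Z_T/\sqrt m+\xi_l$. By Gaussianity and symmetry, it suffices to regress on their sum. This gives

$$
\mu_F^*=P_Tf+\frac{c_T}{1+v_Tx}\Big(xZ_T+\frac1{\sqrt m}\sum_{l\in G}\xi_l\Big).\tag{13}
$$

We have $\mathbb P(T=\emptyset)\to1$, and $x\to1$ in probability. So the component of $\mu_F^*$ in $\operatorname{span}(Z,V_1,V_2)$, which is bounded in norm, tends to $Z/2$ in probability.

Each $\xi_l$ has coefficient $O(p/\sqrt m)$ in $r$. These terms have total squared norm $O(Mp^2/m)=O(p)$. Hence $r\to Z/2+V_1$ in $L^2$.

*Step 2: The signal scores.* For $j\in\{1,2\}$, write $X^{(j)}=\beta_jZ+\gamma_jV_1\pm V_2$. With probability tending to one, the other signal is absent. In that case,

$$
\mu^*_{F\cup j}-\mu^*_{F\setminus j}=\frac{\langle f,\tilde X\rangle}{\|\tilde X\|^2}\tilde X,\qquad \tilde X=\beta_j\tilde Z+\gamma_jV_1\pm V_2,
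$$

where $\tilde Z=Z-\mathbb E[Z\mid X^{(G)}]$ satisfies $\|\tilde Z\|^2=\langle Z,\tilde Z\rangle=1/(1+x)$. By Step 1 and bounded convergence,

$$
\langle r,\nabla_j\rangle\to\frac{(\beta_j/2+\gamma_j)(\beta_j/4+\gamma_j)}{\beta_j^2/2+\gamma_j^2+1}.
$$

For $(\beta_1,\gamma_1)=(10,-3)$, the limit is $-1/60$. For $(\beta_2,\gamma_2)=(-9,4)$, it is $-7/460$. Since $q_j\to0$, both signal scores are eventually negative.

*Step 3: The noise scores.* Adding a feature $l\ge3$ raises $x$ by $1/m$. The map $x\mapsto x/(1+v_Tx)$ has derivative $(1+v_Tx)^{-2}\le1$. By (13) and bounded convergence, the component of $m\nabla_l$ in $\operatorname{span}(Z,V_1,V_2)$ tends to $Z/4$.

In $\nabla_l$, the coefficient of $\xi_l$ is $O(m^{-1/2})$, and that of every other $\xi_k$ is $O(pm^{-3/2})$. These terms contribute

$$
O(p/m)+O(Mp^2/m^2)=o(1/m)
$$

to $\langle r,\nabla_l\rangle$. Therefore

$$
m\langle r,\nabla_l\rangle\to\langle Z/2+V_1,\,Z/4\rangle=\tfrac18,
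$$

and the noise score is eventually positive. ∎
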